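# Missing synapses give noise-induced rehearsal quadratic capacity in a linear network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Koulakov proposed that white noise, acting through spike-timing-dependent plasticity (STDP), can maintain memories that are never reactivated. We ask how much information this mechanism can keep, and for how long. We use their linearized network of $N$ neurons, at rest, with STDP windows that are finite sums of exponentials. Let $1/\varepsilon$ be the ratio of the synaptic to the neuronal time constant. With all-to-all wiring, no window protects the identity of the patterns. If the norm of the weights stays bounded below one, then after $T$ neuronal time constants only $O(1+N(N+1/\varepsilon)^2/T)$ bits of it can be recovered from activity. Deleting synapses removes this obstruction, with no change to the learning rule. For every window that satisfies a single-pattern stability condition, we construct a fixed wiring with $2^{\Omega(N^2)}$ stable weight matrices. Each is a Hebbian matrix of $\Omega(N)$ orthogonal real patterns and, for fixed $N$, survives for a time exponential in $1/\varepsilon$. No wiring has more than $2^{O(N^2)}$ stable weight matrices. A second wiring stores $N^{2-o(1)}$ arbitrary bits with tolerances that are polynomial in $1/N$.

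## Introduction

Memories outlast the synaptic changes that are thought to encode them. One explanation is that networks replay and relearn what they have stored (Wittenberg et al., 2002; Fauth and van Rossum, 2019; Shaham et al., 2022). Wei and Koulakov (2012, 2014) showed that replay may be unnecessary. Noise filtered by the recurrent weights acquires correlations along every stored pattern, and a suitable STDP window turns these correlations back into weights. They called this implicit rehearsal.

Their calculation averages over the noise, fixes the patterns, and shows that the strength of each pattern can be bistable. The content of a memory, however, is the pattern itself. In their fully connected network, every rotation of a stationary weight matrix is also stationary. The bistability therefore leaves open how many different memories can be kept apart.

To our knowledge, later work has not settled this question. Averaged equations for noise-driven plasticity have been used to study weakly coupled equilibria, motifs and assemblies (Galtier and Wainrib, 2012; Ocker et al., 2015; Ravid Tannenbaum and Burak, 2016). Memories stored in imaginary eigenvalues resist homeostatic plasticity, but not passive decay (Susman et al., 2019). Hebbian networks can have a number of stable states that is exponential in $N$, each held by persistent activity (Clark and Abbott, 2024). Diffusion along symmetry directions is known both for activity (Burak and Fiete, 2012) and for Hebbian weights (Qin et al., 2023).

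Here we prove a forgetting law for the fully connected network. We then show that a fixed set of missing synapses gives the same rule a capacity of order $N^2$ bits, and that this order is optimal. Every synapse still decays linearly, and none has discrete levels or a long-lived internal state.

## Results

**Rehearsal is a dynamical system on whole weight matrices.** A *wiring* $G$ is the set of pairs $(i,j)$ for which a synapse from $j$ to $i$ exists. We write $[X]_G$ for the matrix $X$ with all other entries set to zero. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

Time is measured in units of the neuronal time constant $\tau$, and $\varepsilon=\tau/\tau_0$, where $\tau_0$ is the synaptic decay time. We absorb the gain and the noise amplitude into the variables. The model is

$$du=-(I-W)u\,dt+dB,\qquad \dot y_l=-\beta_l y_l+u\quad(l=1,\dots,\ell),\tag{1}$$

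$$\dot W=\varepsilon\,(-W+[H]_G),\qquad H=\sum_l\left(\alpha_l\,u y_l^T+\alpha_l'\,y_l u^T\right).\tag{2}$$

Here $B$ is standard Brownian motion, $\beta_l>0$, and $W$ is supported on $G$. The fast variables $z=(u,y_1,\dots,y_\ell)$ start at zero. The amplitudes $\alpha_l$ describe pre-before-post pairings, and the $\alpha'_l$ describe the reverse order.

These are equations (9), (10) and (13) of Wei and Koulakov (2012), with a general wiring and window and without the ensemble average. The mean activity is zero, so no pattern is explicitly active.

Replacing $H$ by its stationary mean at frozen $W$ gives the averaged equation

$$\varepsilon^{-1}\dot W=F(W)=-W+[\langle H\rangle_W]_G .\tag{3}$$

A *stable state* is a zero of $F$ at which (1) is stable and all eigenvalues of the Jacobian of $F$ have negative real part. The Jacobian acts on all matrices supported on $G$, symmetric or not.

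Two functions describe the window. With $a=1-w$ and $\tilde a=1-\tilde w$, put

$$f(w)=-w+\frac1{2a}\sum_l\frac{\alpha_l+\alpha_l'}{a+\beta_l},\qquad
\mu(w,\tilde w)=-1+\frac1{a+\tilde a}\sum_l\frac{\alpha_l-\alpha'_l}{(a+\beta_l)(\tilde a+\beta_l)}.\tag{4}$$

The function $f$ is the rate of change of a pattern's strength, as in equation (19) of Wei and Koulakov. The function $\mu$ is the growth rate of antisymmetric perturbations. We call the window *admissible* if, for some $w_*\in(0,1)$,

$$f(w_*)=f(0),\qquad f'(0)<0,\quad f'(w_*)<0,\qquad \mu(0,0)<0,\quad\mu(0,w_*)<0.\tag{5}$$

These conditions concern one pattern against an empty background. Nothing is assumed about $\mu(w_*,w_*)$, which governs pairs of patterns.

The window of their Figure 4, with unit gain, is admissible when oriented as in their displayed equations, where post-before-post pairings potentiate. Their text describes the opposite, classical orientation. A rescaled window that is five times longer is admissible in both orientations (see Methods).

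**A fully connected network forgets its patterns under every window.** Let $G$ contain all pairs, including self-connections. Let $W_1,\dots,W_M$, with $M\ge2$, be rotated copies of one matrix: $W_j=Q_jW_1Q_j^T$ with $Q_j\in SO(N)$. For example, they may hold $M$ different sets of $p$ orthogonal patterns at the upper stable strength.

One of these matrices is chosen uniformly as $W(0)$. An observer records $u$ on any finite interval $[T,T']$ and names $j$. During this interval, any predetermined cue of norm at most $\sqrt N$ may be added to the input. Fix $\delta\in(0,1)$. The trial *succeeds* if the answer is correct and $\|W(t)\|<1-\delta$ for all $t\le T'$.

**Theorem 1.** *Suppose $\varepsilon\le\frac12\min_l\beta_l$ and $T\ge1/\varepsilon$. The probability of success is at most*

$$\min\left\{\frac{D+\log2}{\log M},\ \frac1M+\sqrt{D/2}\right\},\qquad D=\frac{CN(N+1/\varepsilon)^2}{T},\tag{6}$$

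*where $C$ depends only on the window and on $\delta$.*

In physical units, suppose $N\le\tau_0/\tau$. Then order $N^2$ bits last at most a time of order $\tau_0^2/(N\tau)$. Even one bit lasts at most a time of order $N\tau_0^2/\tau$. The matrix $W_1$ need not be symmetric or stationary.

Removing only the self-connections helps little. Every symmetric stable state then splits into disjoint groups of neurons, each holding at most one pattern (see Methods).

**Deleting synapses lets the same rule hold order $N^2$ bits.** This is our main result.

**Theorem 2.** *For every admissible window there are constants $c,C>0$ such that the following holds for all large $N$. There is a symmetric wiring without self-connections, with $K$ marked synapses, in which every $\sigma\in\{\pm1\}^K$ is the vector of signs of the marked weights in some stable state $W^\sigma$. This state has the form*

$$W^\sigma_{ij}=\kappa\sum_{k=1}^pP_i^kP_j^k\qquad(i\ne j),\tag{7}$$

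*with $\kappa>0$ and $p\ge cN$ mutually orthogonal real patterns that depend on $\sigma$.*

*There is also a number $\theta>0$ with the following property. Run the stochastic model (1)–(2) with $\varepsilon\le\theta$ and $|W(0)-W^\sigma|\le\theta$. With probability at least*

$$1-2(1+t)\,e^{-\theta/\varepsilon},\tag{8}$$

*all marked weights keep their signs, and $\|W\|<1-c$, up to time $t$.*

*The wiring can be chosen in either of two ways:*

*(a) $K\ge cN^2$, and $\theta$ depends only on $N$ and the window;*

*(b) $K\ge N^2e^{-C\sqrt{\log N}}$ and $\theta=N^{-C}$, and every marked weight of $W^\sigma$ has magnitude at least $c/N$.*

The wiring is chosen before the message and carries no information about it. In (b), a polynomial separation of time scales, $\varepsilon=N^{-C-1}$, gives a lifetime exponential in $N$. At the same separation, the fully connected network forgets in polynomial time.

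**No wiring improves on quadratic capacity or exponential residence time.**

**Theorem 3.** *Consider any window and any wiring.*

*(a) There are at most $2^{(\ell+1)N^2}$ stable states.*

*(b) Fix $N$ and $\delta\in(0,1/2)$. There is a constant $C'$, independent of $\varepsilon$, such that the weights leave the range $\delta<\|W\|<1-\delta$ before time $e^{C'/\varepsilon}$ with probability tending to one as $\varepsilon\to0$.*

**Missing synapses act as equations on the patterns.** Rehearsal pulls the eigenvalues of $W$ toward two levels and leaves the eigenvectors free. A missing synapse adds the equation $\sum_kP_i^kP_j^k=0$. We need a set of such equations with very many isolated real solutions.

We show that missing synapses can encode any bounded system of matrix products and entrywise linear constraints on $n\times n$ matrices, using $O(n)$ neurons. We then pack almost $n^2$, or order $n^2$, two-valued scalar equations into a few matrix products.

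Both packings are borrowed. The one in (b) is the construction of Ruzsa and Szemerédi (1978) from the sets of Behrend (1946). The one in (a) adapts Strassen's (1987) degeneration of matrix multiplication to independent scalar products. Encoding algebra in configurations of lines goes back to von Staudt, and Hall and Severini (2013) used rigid zero patterns to impose constraints on unitary matrices. See Brysiewicz and Gesmundo (2026) for zero patterns of small orthogonal matrices.

## Discussion

In this model, implicit rehearsal maintains the strength of a memory, and the wiring determines whether its content is maintained too. The content stays visible in spontaneous activity, whose stationary covariance at frozen weights $W^\sigma$ is $\frac12(I-W^\sigma)^{-1}$.

Our stable states have nonsingular Jacobians. They therefore persist under sufficiently small differences between neurons in gain, noise amplitude or time constant.

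Theorem 1 is a statement about scaling. With $\tau=5$ ms and $\tau_0$ equal to a month, it does not rule out lifelong retention in a perfectly homogeneous network of moderate size.

Theorem 2 is an existence result for a designed wiring. Its patterns are real-valued, and each has most of its norm on a bounded core of neurons. Only the marked signs are freely chosen. We do not treat nonlinear retrieval, Dale's law, or the writing of memories.

The wiring in (a) uses exponentially small weights, so (b) is the more meaningful construction physically. We do not know whether $cN^2$ bits are possible with polynomial tolerances, or what a randomly diluted network can hold.

## Conclusion

For admissible windows, the largest number of stable states of linear noise-induced rehearsal, taken over all wirings of $N$ neurons, is $2^{\Theta(N^2)}$. The constructed states last exponentially long in $\tau_0/\tau$. With full connectivity and weights in the range of Theorem 1, the identity of the patterns lasts at most quadratically long in $\tau_0/\tau$.

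## Materials and methods

Constants $c,C$ may change from line to line. They do not depend on $N$, $n$ or $\varepsilon$. We write $\mathrm dX$ for a first-order variation of $X$.

**The averaged equation and its linearization.** Put $A=I-W$. The stationary moments $\Sigma=\langle uu^T\rangle$ and $C_l=\langle uy_l^T\rangle$ satisfy

$$A\Sigma+\Sigma A^T=I,\qquad(A+\beta_lI)C_l=\Sigma,\qquad\langle H\rangle=\sum_l(\alpha_lC_l+\alpha_l'C_l^T).\tag{9}$$

For symmetric $W$ we get $\Sigma=(2A)^{-1}$, and hence $F(W)=[f(W)]_G$.

**Lemma 1.** *Let $W$ be symmetric with eigenvalues $w_i<1$, and work in its eigenbasis. The derivative of $-W+\langle H\rangle_W$ multiplies a symmetric perturbation entrywise by the divided differences $f[w_i,w_j]$. For an antisymmetric perturbation $E$, the antisymmetric part of the response has entries $\mu(w_i,w_j)E_{ij}$.*

*Proof.* The first claim is the usual formula for the derivative of a matrix function. For the second, put $a_i=1-w_i$ and

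$$k(a)=\sum_l\frac{\alpha_l-\alpha_l'}{a+\beta_l},\qquad k_{ij}=\sum_l\frac{\alpha_l-\alpha_l'}{(a_i+\beta_l)(a_j+\beta_l)}.$$

By (9), $\langle H-H^T\rangle=k(A)\Sigma-\Sigma k(A)^T$. Moreover,

$$\mathrm dk(A)_{ij}=k_{ij}E_{ij},\qquad k(a_i)-k(a_j)=-k_{ij}(a_i-a_j),\qquad \mathrm d\Sigma_{ij}=\frac{(a_i-a_j)E_{ij}}{2a_ia_j(a_i+a_j)}.$$

Therefore

$$\mathrm d\langle H-H^T\rangle_{ij}=k_{ij}E_{ij}\,\frac{(a_i+a_j)^2-(a_i-a_j)^2}{2a_ia_j(a_i+a_j)}=\frac{2k_{ij}E_{ij}}{a_i+a_j}.$$

Halving this and subtracting $E_{ij}$ gives the claim. ∎

**Examples of admissible windows.** For $s\ge1$, take a potentiating lobe with amplitude $0.2/s^2$ and rate $0.1/s$. Take a depressing lobe with amplitude $-0.12/s^2$ and rate $0.05/s$. The case $s=1$ is Figure 4 of Wei and Koulakov (2012) with $g=1$. In either orientation,

$$f=a-1+\psi(sa),\qquad\psi(x)=\frac{0.04\,(x-0.025)}{x(x+0.05)(x+0.1)}.$$

We have $0<f(0)=\psi(s)<0.04$. Since $s\psi'(s)\ge-3\psi(s)$, we also have $f'(0)<0$.

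On $(0.025,0.05]$,

$$(x-0.025)\,\psi'/\psi\ge1-\tfrac12-\tfrac14-\tfrac16>0.$$

As $sa$ crosses this interval, $f$ thus rises from a negative value to more than $1/3$. This gives $w_*$ with $f(w_*)=f(0)$ and $f'(w_*)<0$.

If post-before-post pairings potentiate, then $\mu<-1$ everywhere. In either orientation, $\mu(0,w)<-1+(2+2.4)/s$, which is negative for $s\ge5$.

**Proof of Theorem 1.** We rotate the activity slowly and bound the cost in relative entropy. This is a temporal version of the gradual rotation used in proofs of the Mermin–Wagner theorem (Pfister, 1981).

Fix $j$ and run the network from $W_j$. Let $\zeta$ be the first time at which $\|W\|\ge1-\delta$. Write $Q_j^T=e^\Omega$ with $\Omega$ antisymmetric and $\|\Omega\|\le\pi$. Put

$$R_t=e^{(1-t/T)_+\Omega},\qquad\omega_t=R_t^T\dot R_t=-T^{-1}\Omega\,1_{t<T},\qquad\tilde u=Ru.$$

Let $\tilde y_l$ and $\tilde W$ be the traces and weights generated by the path $\tilde u$, starting from $\tilde y_l=0$ and $\tilde W=W_1$. The discrepancies $\eta_l=R^T\tilde y_l-y_l$ and $\Delta=R^T\tilde WR-W$ start at zero and obey

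$$\dot\eta_l=-(\beta_l+\omega)\eta_l-\omega y_l,$$

$$\dot\Delta=-\varepsilon\Delta-[\omega,\Delta]-[\omega,W]+\varepsilon\sum_l(\alpha_lu\eta_l^T+\alpha_l'\eta_lu^T).$$

Apart from the cue, which acts only when $R=I$,

$$d\tilde u=-(I-\tilde W)\tilde u\,dt+v\,dt+R\,dB,\qquad v=R(\omega-\Delta)u.$$

Write $\|X_t\|_p=\big(\mathbb E\|X_t\|^p1_{t<\zeta}\big)^{1/p}$. Before $\zeta$, Itô's formula bounds the drift of $|u|^6$ by $-\delta|u|^6+CN^3$. Hence $\|u_t\|_6\le C\sqrt N$, and the same holds for each $y_l$.

The terms $\omega\eta_l$ and $[\omega,\Delta]$ generate isometries. Variation of constants, with the Minkowski and Hölder inequalities, therefore gives

$$\|\eta_l(t)\|_6\le\frac{C\sqrt N}Te^{-\beta_l(t-T)_+},\qquad\|\Delta_t\|_3\le\frac{C(N+1/\varepsilon)}Te^{-\varepsilon(t-T)_+}.$$

Now $\|v_t\|_2\le(\|\omega_t\|+\|\Delta_t\|_3)\|u_t\|_6$ and $T\ge1/\varepsilon$. It follows that $\frac12\mathbb E\int_0^\zeta|v|^2dt\le D$.

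We use a standard consequence of Girsanov's theorem (Lehec, 2013). A Brownian motion plus an adapted drift $v$ has relative entropy at most $\frac12\mathbb E\int|v|^2dt$ with respect to Wiener measure. Thus the path

$$\hat B^j=\int R\,dB+\int v\,1_{t<\zeta}\,dt$$

has relative entropy at most $D$. The network started at $W_1$ and driven by $\hat B^j$ has activity $\tilde u$ until $\zeta$. After time $T$, $\tilde u=u$.

Let $\mathcal A_j$ be the set of driving paths for which the network started at $W_1$ exists up to $T'$ and makes the observer answer $j$. These sets are disjoint, so their average Wiener measure $s_0$ is at most $1/M$. Success in run $j$ implies $\hat B^j\in\mathcal A_j$.

Let $s$ be the average over $j$ of $\Pr(\hat B^j\in\mathcal A_j)$. By data processing and convexity, the binary relative entropy of $s$ with respect to $s_0$ is at most $D$. That entropy is at least $s\log M-\log2$, and it is also at least $2(s-s_0)^2$. This proves (6). ∎

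**Removing only self-connections.** Let $G$ consist of all pairs $i\ne j$, and let $W$ be a symmetric stable state. Then $f(W)$ is diagonal and commutes with $W$. It is therefore scalar on each connected block of $W$.

Consider a block of size $k\ge2$, with eigenvalue multiplicities $m_i$. For antisymmetric $\Omega$, a commutator $[\Omega,W]$ with zero diagonal lies in the kernel of the Jacobian, so it must vanish. The space of these commutators, of dimension $\sum_{i<j}m_im_j$, thus injects into the traceless diagonal matrices, of dimension $k-1$.

This forces multiplicities $(1,k-1)$. Because the diagonal is zero, the block is a multiple of $PP^T-I$ with $P_i=\pm1$.

**Matrix systems with many solutions.** We now begin the proof of Theorem 2. A *matrix system* has unknown $n\times n$ matrices $X_t$ and equations of two kinds:

$$X_aX_b^T=X_c,\qquad\Big[c_0I+\sum_tc_tX_t\Big]_\Lambda=0.$$

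The numbers of unknowns and equations, and the integer coefficients $c_t$, do not depend on $n$. The sets of positions $\Lambda$ are arbitrary. We consider only solutions with $\|X_t\|\le C$.

For any system of equations, the *residual* $\rho$ of a variation is the norm of the first-order change in the equations. A solution has *condition* $\chi\ge1$ if every variation has norm at most $\chi\rho$.

Transposes and longer products can be expressed through extra unknowns, which changes $\chi$ by a constant factor. Any permutation matrix $S$ is also available: it solves $SS^T=I$ together with its own zero pattern, with bounded condition.

**Lemma 2.** *There are matrix systems in which $K$ marked entries of one unknown take every sign vector in $\{\pm1\}^K$ on solutions, with either:*

*(a) $K\ge n(n-1)/6$ and finite condition; or*

*(b) $K\ge n^2e^{-C\sqrt{\log n}}$, condition $O(n^2)$, and marked entries $\pm1/n$.*

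*Proof of (a).* Let $q=1/100$ and $s=n+1$. We first define three constant matrices $Y,Z,\Gamma$. Require $Y$ and $\Gamma$ to be diagonal, and impose

$$q^{-2}Y_{11}=1,\qquad q^{-2}Y_{j+1,j+1}=Y_{jj},$$

$$Z=Z^T,\qquad Z_{11}=Y_{11},\qquad Z_{i+1,j}=(ZY)_{ij},\qquad(\Gamma^2)_{jj}=Z_{s-j,s-j}.$$

Shifts and reversals of indices are products with permutation matrices, so these equations form a matrix system. They successively determine

$$Y_{jj}=q^{2j},\qquad Z_{ij}=q^{2ij},\qquad\Gamma_{jj}=q^{(s-j)^2},$$

where we take the positive root. The same recursion shows that the linearized equations have only the zero solution.

Let $\Lambda=\{(i,k):i+k\le n\}$. Take a further unknown $X$ supported on $\Lambda$, and impose

$$[X\Gamma X-Z\Gamma Z]_\Lambda=0.$$

Write $X_{ij}=Z_{ij}x_{ij}$. The exponent $2j(i+k)+(s-j)^2$ differs from $(i+j+k-s)^2$ by a quantity independent of $j$. Hence the equation at $(i,k)\in\Lambda$, with $j=s-i-k$, is

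$$x_{ij}x_{jk}=1+r_{ik},\qquad r_{ik}=\sum_{j'\ne j}q^{(j'-j)^2}(1-x_{ij'}x_{j'k}).\tag{10}$$

The map $(i,j)\mapsto(j,s-i-j)$ permutes $\Lambda$ in orbits of size one or three. There are at least $n(n-1)/6$ orbits. Mark one entry in each orbit, and give each orbit an arbitrary sign $\sigma$.

On $\Lambda$, put $x_{ij}=\sigma e^{\xi_{ij}}$ and $\lambda_{ik}=\log(1+r_{ik})$. Taking logarithms in (10) and solving the linear equations on each orbit gives the equivalent system

$$\xi_{ij}=\tfrac12(\lambda_{ik}+\lambda_{kj}-\lambda_{ji}),\qquad i+j+k=s.\tag{11}$$

On the cube $\max|\xi_{ij}|\le\frac12$, every product of two $x$'s has magnitude below $3$. Also $\sum_{d\ne0}q^{d^2}<0.021$. So $|r_{ik}|\le0.084$, and the gradient of $r_{ik}$ with respect to $\xi$ has $\ell_1$ norm at most $0.126$.

The right side of (11) therefore maps the cube into itself, and its derivative has maximum-norm operator bound below $1/4$. It has a fixed point, at which the linearized system is nonsingular. All the matrices involved have bounded operator norm.

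*Proof of (b).* By Behrend (1946), there is a set $\mathcal S\subset\{1,\dots,\lfloor n/3\rfloor\}$ of size at least $ne^{-C\sqrt{\log n}}$ in which $s'+s''=2s$ implies $s'=s''=s$.

For $1\le j\le n/3$ and $s\in\mathcal S$, allow $X_1$, $X_2$ and $X_3$ nonzero entries at $(j,j+s)$, $(j+s,j+2s)$ and $(j+2s,j)$, respectively. All other entries are zero. Impose

$$(X_1X_2)_{j,j+2s}=(X_2X_3)_{j+s,j}=(X_3X_1)_{j+2s,j+s}=n^{-2}.$$

By the choice of $\mathcal S$, each of these sums has exactly one term. So each pair $(j,s)$ gives a separate system $x_1x_2=x_2x_3=x_3x_1=n^{-2}$, with solutions $x_1=x_2=x_3=\pm1/n$. We mark the allowed entries of $X_1$. All three matrices have operator norm at most one.

It remains to generate the constant $n^{-2}$. Let $S$ be the cyclic shift. The matrix $Q$ with all entries $1/n$ solves $SQ=Q=QS$ and $Q^2=Q$. All entries of $\mathrm{diag}(Q)\,Q$ equal $n^{-2}$.

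The nonzero singular values of $S-I$ are at least $4/n$. A variation with residual $\rho$ therefore has $\mathrm dQ=tQ+O(n\rho)$ for some scalar $t$. The equation $Q^2=Q$ then gives $t=O(n\rho)$. Solving the linearized three-variable systems costs one more factor of $n$. ∎

**Encoding a matrix system in one orthogonal matrix.**

**Lemma 3.** *For a matrix system there are integers $b\ge3$ and $\nu\ge1$, and a finite list of triples $(x,y,\Lambda)$ with nonzero $x,y\in\mathbb Z^b$, with the following properties. Only the sets $\Lambda$ depend on $n$. Each solution of condition $\chi$ gives a $bn\times bn$ solution $U$, of condition $O(\chi)$, of*

$$UU^T=I,\qquad\big[(x\otimes I_n)^TU(y\otimes I_n)\big]_\Lambda=0\quad\text{for each triple}.\tag{12}$$

*Each $X_t/\nu$ is an $n\times n$ block of $U$, in a fixed position.*

*Proof.* For a square matrix $M$ with $\|M\|\le\frac12$, define

$$\mathcal D(M)=\begin{pmatrix}M&L\\R&-R^{-T}M^TL\end{pmatrix},\qquad LL^T=I-MM^T,\quad R^TR=I-M^TM.$$

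Here $L$ is lower triangular and $R$ is upper triangular, both with positive diagonal. The identity $I+M(I-M^TM)^{-1}M^T=(I-MM^T)^{-1}$ shows that $\mathcal D(M)$ is orthogonal.

Take $\nu$ large. Let $U$ be the direct sum of the following matrices:

- the identity $I_n$;
- $\mathcal D(X_t/\nu)$ for each unknown $X_t$;
- $\mathcal D(M)$ for each equation $X_aX_b^T=X_c$, where $M=\dfrac1\nu\begin{pmatrix}X_a&X_c\\X_b&-I\end{pmatrix}$.

In the last case, the product equation says that $(MM^T)_{21}=0$. Equivalently, the block $L_{21}$ vanishes.

Coordinate vectors $x,y$ in (12) impose zeros on individual blocks. We use them to impose the direct-sum structure, the diagonal form of $I_n$, the triangular forms, and the conditions $L_{21}=0$.

Next, choose at most one block from each summand, at block positions $(i_t,j_t)$. The vectors $x=\sum c_te_{i_t}$ and $y=\sum e_{j_t}$ impose an integer linear relation among these blocks on $\Lambda$. We use such relations to impose the linear equations of the system. We also use them to tie the four blocks of each $M$ to the summands that hold the corresponding unknowns and $I_n$.

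Now take a variation of $U$ with residual $\rho$. Its entries outside the summands, and its entries in the summand $I_n$, have total norm $O(\rho)$.

Within a summand $\mathcal D(M)$, we have $\mathrm d(MM^T+LL^T)=O(\rho)$. The matrix $Z=L^{-1}\mathrm dL$ is lower triangular up to $O(\rho)$, and

$$Z+Z^T=L^{-1}\,\mathrm d(LL^T)\,L^{-T}.$$

A triangular matrix satisfies $|Z|\le|Z+Z^T|$, so $|\mathrm dL|\le C(|\mathrm dM|+\rho)$. The same bound holds for $\mathrm dR$. It then holds for the fourth block, by orthogonality of the two block columns.

The ties now give $|\mathrm dU|\le C(|\mathrm dX|+\rho)$. Finally, $L_{21}=L_{12}=0$, and their variations are $O(\rho)$. Hence $\mathrm d(MM^T)_{21}=O(\rho)$. So $\mathrm dX$ has residual $O(\rho)$ in the matrix system, and $|\mathrm dX|\le C\chi\rho$. ∎

**Pinning rational directions.** To turn (12) into missing synapses, we must fix the directions $x$ and $y$ by orthogonality relations alone.

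**Lemma 4.** *Given finitely many rational lines in $\mathbb R^b$, $b\ge3$, there are orthogonal matrices $O_1=I,O_2,\dots,O_h$ with two properties. Each given line is spanned by one of their rows. Any first-order variation of the rows that fixes $O_1$, and preserves all lengths and all orthogonalities between rows, is zero.*

*Proof.* Call a finite set of lines *rigid* if it contains the coordinate axes and has no nonzero first-order motion that fixes the axes and preserves orthogonalities. Call a line *pinned* if it belongs to a rigid set. Unions of rigid sets are rigid. A line orthogonal to $b-1$ independent pinned lines is pinned.

For any three coordinates, labelled $1,2,3$, consider the lines $e_i\pm e_j$ and $s_1e_1+s_2e_2+s_3e_3$ with $s_i=\pm1$. Together with the three axes, they form the configuration of Yu and Oh (2012). Its rigidity is known (Xu et al., 2024), and we check the first-order version that we need.

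Each line keeps its support, because it is orthogonal to the other axes. Let $t_{ij}$ be the variation of $\log|v_j/v_i|$ on the line $e_i+e_j$. By orthogonality, this variation is $-t_{ij}$ on $e_i-e_j$, and it is $s_is_jt_{ij}$ on $s_1e_1+s_2e_2+s_3e_3$. The three cyclic ratios multiply to one, so

$$s_1s_2t_{12}+s_2s_3t_{23}+s_3s_1t_{31}=0$$

for all signs. Hence every $t_{ij}$ vanishes, and all these lines are pinned.

Being pinned is invariant under signed permutations of the coordinates. If $e_1+ke_2$ is pinned, the orthogonality rule successively pins

$$e_1+ke_2+e_3,\qquad(k+1)e_1-e_2-e_3,\qquad e_1+(k+1)e_2.$$

So $e_1+ke_2$ is pinned for every integer $k$. For integers $k,k'$, the rule next pins $e_3+ke_1+k'e_2$, and then $k'e_1-ke_2$. The orthogonal complement of any rational line is spanned by rational vectors with at most two nonzero entries. Thus every rational line is pinned.

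Take a rigid set that contains the given lines. Extend each of its non-axis lines to an orthonormal basis, one vector at a time. Choose each new vector orthogonal to its predecessors and to enough axes to make $b-1$ independent conditions. These conditions force its variation to vanish. ∎

**Construction of the wiring.** Apply Lemma 3 to a system from Lemma 2, and apply Lemma 4 to all the vectors $x,y$ in (12). Let $m>2h$ be a large constant. We use $mbn$ neurons, with $n=\lfloor N/(mb)\rfloor$, and leave any others unconnected.

Arrange the neurons in $m$ layers of size $bn$. Assign to the layers the orthogonal matrices

$$V_s=O_s\otimes I_n,\qquad V_{h+s}=(O_s\otimes I_n)U\qquad(1\le s\le h),\qquad V_s=I\quad(s>2h).$$

Stack these into a matrix $V$, so that each neuron has a unit row. Layers $h+1,\dots,2h$ form the second *area*, and all other layers form the first. Delete the following synapses, in both directions:

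1. all self-connections;
2. those between neurons of the same area whose rows are orthogonal;
3. for each triple $(x,y,\Lambda)$ and each $(i,k)\in\Lambda$, the synapse between a fixed second-area neuron with row proportional to $(x\otimes e_i)^TU$ and a fixed first-area neuron with row proportional to $(y\otimes e_k)^T$.

The resulting wiring $G$ does not depend on the solution $U$. The matrix $VV^T-I$ vanishes at every deleted position.

By (5) and the implicit function theorem, for large $m$ there are $w_1$ and $w_0=-w_1/(m-1)$ with $f(w_1)=f(w_0)$. As $m\to\infty$, $w_1\to w_*$ and $w_0\to0$. Since $V^TV=mI$, the matrix $\Pi=VV^T/m$ is an orthogonal projector. Put $\kappa=-w_0$ and

$$W^\sigma=\kappa(VV^T-I)=w_0\Pi^\perp+w_1\Pi .$$

Then $f(W^\sigma)=f(w_0)I$, so $F(W^\sigma)=0$. The columns of $V$ are the $p=bn$ patterns in (7). The block of $W^\sigma$ between layers $h+1$ and $1$ is $\kappa U$. It contains the marked entries of Lemma 2, multiplied by $\kappa/\nu$.

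**Lemma 5.** *If the constant $m$ is large enough, the Jacobian $J$ of $F$ at $W^\sigma$ preserves symmetric matrices and satisfies*

$$\langle E,JE\rangle\le-\gamma|E|^2,\qquad\gamma=c\chi^{-2},$$

*for every symmetric or antisymmetric $E$ supported on $G$. In particular, $W^\sigma$ is a stable state.*

*Proof.* Let $E$ be symmetric, and put $\rho=|\Pi E\Pi|+|\Pi^\perp E\Pi^\perp|$. Since $f[w_0,w_1]=0$, Lemma 1 gives

$$\langle E,JE\rangle=f'(w_1)|\Pi E\Pi|^2+f'(w_0)|\Pi^\perp E\Pi^\perp|^2\le-c\rho^2 .$$

We must show that $|E|\le C\chi\rho$. With $Y=\Pi^\perp EV/m$, we have

$$E=YV^T+VY^T+O(\rho).$$

Regard $Y$, with layers $Y_s$, as a variation of $V$. It changes the inner products at the deleted positions by a total of $O(\rho)$.

All synapses inside layer 1 are deleted, so $Y_1+Y_1^T=O(\rho)$. Adding $V\Omega$ to $Y$, with $\Omega$ antisymmetric, leaves $YV^T+VY^T$ unchanged. We may therefore assume that $Y_1=O(\rho)$.

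A first-area row has the form $x\otimes e_i$. It is orthogonal to every layer-1 row $e_a\otimes e_k$ with $k\ne i$. Up to a total error $O(\rho)$, its variation thus has the form $\mathrm dx^{(i)}\otimes e_i$.

For each $i$, apply Lemma 4 to the variations $\mathrm dx^{(i)}$. The rows of the extra identity layers are pinned by the other axes. The lemma says that a linear map, independent of $i$ and $n$, is injective and hence bounded below. Summing squares over $i$ gives $Y_s=O(\rho)$ throughout the first area.

In the second area, put $\mathrm dU=Y_{h+1}$. The deletions inside layer $h+1$ give $\mathrm d(UU^T)=O(\rho)$. Write

$$Y_{h+s}=(O_s\otimes I_n)\,\mathrm dU+Y_s'U,\qquad Y_1'=0.$$

Up to $O(\rho)$, the inner products in this area vary as if the matrices $O_s\otimes I_n$ were varied by $Y_s'$. The preceding argument gives $Y_s'=O(\rho)$.

The deletions of the third kind now show that $\mathrm dU$ has residual $O(\rho)$ in (12). Lemma 3 gives $|\mathrm dU|\le C\chi\rho$. The same bound follows for $|Y|$ and for $|E|$.

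Now let $E$ be antisymmetric, with blocks $E_{st}$ between layers. Then

$$|\Pi E\Pi|=\frac1m\Big|\sum_{s,t}V_s^TE_{st}V_t\Big|.$$

For $s,t>2h$, the block $E_{st}$ is diagonal and $E_{ts}=-E_{st}$, so these terms cancel. At most $4hm$ terms remain. By the Cauchy–Schwarz inequality, $|\Pi E\Pi|^2\le(4h/m)|E|^2$. Lemma 1 gives

$$\langle E,JE\rangle=\mu(w_1,w_1)|\Pi E\Pi|^2+2\mu(w_0,w_1)|\Pi^\perp E\Pi|^2+\mu(w_0,w_0)|\Pi^\perp E\Pi^\perp|^2.$$

As $m\to\infty$, the first coefficient stays bounded, and by (5) the other two have negative limits. For a large constant $m$, the sum is at most $-c|E|^2$.

Thus $J$ is block triangular, and both diagonal blocks are negative definite. ∎

**Lifetime in the stochastic model.** Let $\mathcal L$ be the generator of (1)–(2). We use the following consequence of Dynkin's formula. Suppose $\varphi\ge0$ starts below $K_0$, and $\mathcal L\varphi\le K_0$ up to a stopping time. Then $\varphi$ reaches $K_1$ by that stopping time, and by time $t$, with probability at most $(1+t)K_0/K_1$.

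First we control the activity. Put $\mathcal Q=|u|^2+c_1\sum_l|y_l|^2$, where $c_1\sum_l\beta_l^{-1}=\delta$. While $\|W\|\le1-\delta$, we have $\mathcal L\mathcal Q\le N-4\lambda\mathcal Q$ for a constant $\lambda\in(0,1]$. Consequently,

$$\mathcal Le^{\lambda\mathcal Q}\le\lambda e^{\lambda\mathcal Q}(N-2\lambda\mathcal Q)\le e^N,$$

and

$$\Pr\big(\mathcal Q\text{ reaches }y\text{ by time }t,\text{ before }\|W\|\text{ exceeds }1-\delta\big)\le(1+t)e^{N-\lambda y}.\tag{13}$$

To finish the proof of Theorem 2, take $\delta=(1-w_1)/2$ and assume $\gamma\le1$. Let $r_0$ be the smaller of $\delta$ and half the least magnitude of a marked weight. Call a quantity *moderate* if it is at most $(N/(\gamma r_0))^C$.

Split $E=W-W^\sigma$ into its symmetric and antisymmetric parts, and put

$$\mathcal V=|E_{\rm s}|^2+C_1\gamma^{-2}|E_{\rm a}|^2,\qquad C_1=1+\|J\|^2.$$

Lemma 5 and Young's inequality give $\langle\nabla\mathcal V,JE\rangle\le-\gamma\mathcal V$. By (9), the first two derivatives of $F$ are moderate on $\|W\|\le1-\delta$. So there is $r\le r_0$, with $1/r$ moderate, such that

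$$\langle\nabla\mathcal V,F\rangle\le-\gamma\mathcal V/2\qquad\text{whenever }\mathcal V\le r^2.$$

We remove the fast fluctuations by the standard perturbed test function method. Let $\mathcal M$ be the drift matrix of $z$ at frozen $W$. It satisfies $\|e^{s\mathcal M}\|\le Ce^{-cs}$. Define two quadratic forms in $z$:

$$g(z)=\langle\nabla\mathcal V,[H(z)]_G\rangle,\qquad\phi(z,W)=\int_0^\infty g(e^{s\mathcal M}z)\,ds.$$

The frozen generator maps $\phi$ to $-g$ plus a constant. By stationarity, that constant is $\langle g\rangle_W$. Put

$$\Psi=\mathcal V+\varepsilon\phi+\varepsilon\vartheta\mathcal Q,\qquad\vartheta=\frac{\gamma r^2}{8N}.$$

On $\mathcal V\le r^2$, there is a moderate $\Theta\ge1$ such that $|\Psi-\mathcal V|\le\varepsilon\Theta\mathcal Q$, $|\nabla_u\Psi|^2\le\varepsilon^2\Theta\mathcal Q$, and

$$\mathcal L\Psi\le\varepsilon\left(-\tfrac12\gamma\mathcal V+\tfrac18\gamma r^2-4\lambda\vartheta\mathcal Q\right)+\varepsilon^2\Theta\mathcal Q(1+\mathcal Q).$$

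The last term comes from the dependence of $\phi$ on $W$.

Let $\eta=\lambda\vartheta/\Theta$ and $\varepsilon\le\eta$. Stop the process when $\mathcal V=r^2$ or $\mathcal Q=\eta/\varepsilon$. Until then, $|\Psi-\mathcal V|\le r^2/8$. In $\mathcal Le^{\eta\Psi/\varepsilon}$, the terms containing $\mathcal Q$ have a nonpositive sum, because $-4\lambda\vartheta+2\Theta\eta+\Theta\eta/2<0$. Hence

$$\mathcal Le^{\eta\Psi/\varepsilon}\le\eta\gamma\left(\tfrac18r^2-\tfrac12\mathcal V\right)e^{\eta\Psi/\varepsilon}\le e^{3\eta r^2/(8\varepsilon)}.$$

At $\mathcal V=r^2$ we have $\Psi\ge7r^2/8$. Start from $\mathcal V\le r^2/4$. Using (13) for the other way of stopping, the probability of stopping by time $t$ is at most

$$(1+t)\left(e^{-\eta r^2/(2\varepsilon)}+e^{N-\lambda\eta/\varepsilon}\right).$$

Before stopping, $|E|\le r_0$, so the marked signs and the norm bound are preserved. This gives (8), with $1/\theta$ moderate.

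In case (a), take the least $\theta$ over the finitely many $\sigma$. In case (b), $\gamma\ge cN^{-4}$ and $r_0\ge c/N$, so we may take $\theta=N^{-C}$. This completes the proof of Theorem 2. ∎

**Proof of Theorem 3.** (a) The first two equations of (9), together with $W=[\langle H\rangle]_G$, form a square polynomial system in $W$, the symmetric matrix $\Sigma$, and the $C_l$. It has at most $(\ell+1)N^2$ quadratic equations, and the rest are linear.

At a stable state, the equations for $\Sigma$ and the $C_l$ are invertible, and so is the Jacobian of $F$. The state therefore gives a nonsingular solution. Bézout's theorem bounds the number of such solutions by the product of the degrees.

(b) Fix a large number $R$, and put $t_0=e^{\lambda R/(2\varepsilon)}$. By (13), with probability tending to one, $\mathcal Q\le R/\varepsilon$ until time $t_0$ or until the weights leave the range.

Divide $[0,t_0]$ into intervals of length $t_1=2\varepsilon^{-1}\log R$. Call an interval *quiet* if $B$ stays within $\delta'$ of its value at the start of the interval. The intervals are quiet independently, each with probability at least $e^{-C_2t_1}$. Here $C_2$ depends only on $N$ and $\delta'$.

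Suppose the weights remain in the range throughout a quiet interval that starts with $\mathcal Q\le R/\varepsilon$. At time $s$ into the interval, (1) gives $|z|\le C(e^{-cs}\sqrt{R/\varepsilon}+\delta')$. Since $|H|\le C|z|^2$, for small $\varepsilon$ the weights at the end of the interval satisfy

$$\|W\|\le R^{-2}(1+CR)+C\delta'^2 .$$

For small $\delta'$ and large $R$, this is below $\delta$, a contradiction.

Finally, enlarge $R$ so that $\lambda R/2>2C_2\log R$. Then a quiet interval occurs before $t_0$ with probability tending to one. ∎
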